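# A cube-root law for lattice discretizations of Gaussian stochastic programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Stochastic programs with normally distributed data are often discretized by mapping the nodes of a quadrature through the inverse distribution function. We determine how accurate this can be for lattices when the integrands are convex and piecewise linear in the data, as in two-stage linear programming, and the error is measured uniformly over decisions. In each fixed dimension $d\ge10$, the smallest worst-case error attainable with $\nu$ nodes of a translated lattice is $\nu^{-(d+5)/(3d)}$, up to logarithmic factors. The exponent stays above $1/3$, but it falls below the Monte Carlo exponent $1/2$ as soon as $d\ge11$. The lower bound holds for every lattice, already for the expected shortfall of a portfolio. The upper bound holds for most lattices in the sense of Haar measure; we do not prove it for rank-one rules. On the same shortfall model, consistent binary digital nets, including those of Sobol', are asymptotically worse than Monte Carlo when $d\ge71$. So are Faure nets when $d\ge26$, and Halton points when $d$ is large.

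*Mathematics Subject Classification (2020):* 90C15, 65D32, 11K38

## 1 Introduction

Let $P$ be a probability measure on $\mathbb R^d$, where $d\ge2$, and consider the stochastic program

$$(SP)\qquad \underset{x\in X}{\text{minimize}}\quad E^Pf(x):=\int f(x,\xi)\,P(d\xi).$$

Replacing $P$ by a measure $P^\nu$ with $\nu$ atoms gives a discretized problem $(SP^\nu)$. Pennanen and Koivu [14] proposed to obtain $P^\nu$ from lattice rules, digital sequences or Halton points by the method of inversion. They proved epi-convergence of the objectives, and in experiments they observed faster convergence than with Monte Carlo sampling (MC). They left the quantitative analysis open, noting that the available tools tend to require strong convexity.

Later work has concentrated on randomized quadratures. Consistency and rates are studied by Koivu [10], Homem-de-Mello [9], and Melnikov and Milz [12]. The basic difficulty in two-stage linear programming is that the integrands have kinks. Heitsch, Leövey and Römisch [7] show that, under suitable conditions, their lower-order ANOVA terms are nevertheless smooth. This supports rates close to $\nu^{-1}$ for as long as the remainder is negligible.

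The stability of $(SP)$, however, is governed by the error $\sup_x|E^{P^\nu}f(x)-E^Pf(x)|$ of the whole objective; see Henrion and Römisch [8]. General discrepancy estimates for convex sets [13] give for this error only an exponent of order $1/d$. For lattices and the uniform distribution, the discrepancy with respect to convex sets is indeed at least of order $\nu^{-1/d}$, as Pillichshammer and Sonnleitner [15] show. Freely chosen nodes and weights, in contrast, integrate absolute values of affine functions with uniform error $O(\nu^{-1/2-3/(2d)})$; see Matoušek [11] and Siegel [19].

This paper shows that lattices combined with Gaussian inversion obey a different law. For maxima of a bounded number of affine functions of $\xi$, we prove the following.

1. Every lattice quadrature has worst-case error at least $c\,\nu^{-(d+5)/(3d)}$ for large $\nu$, whatever its weights (Theorem 4).
2. Most lattices have worst-case error at most $\nu^{-\min\{1/2,(d+5)/(3d)\}}$ times a power of $\log\nu$ (Theorem 5).
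3. Binary digital nets, Faure nets and Halton points are also slower than MC in high dimension (Theorem 12).

The first two bounds match for $d\ge10$. Hence the best lattices keep up with MC, up to logarithms, exactly when $d\le10$. In every dimension, one fixed sequence of lattices gives a rate better than $\nu^{-1/3}$ for all two-stage linear programs with fixed complete recourse, deterministic costs, a bounded first-stage set and Gaussian data. No strong convexity or low effective dimension is assumed.

The exponent comes from the mode of the density. The nodes of a lattice lie on parallel hyperplanes whose spacing is about $1/N$, where $N=\nu^{1/d}$. Inversion bends these hyperplanes. At the mode, though, the distribution function has an inflection point, and they remain almost flat in a ball of radius $N^{-1/3}$. This ball has probability of order $\nu^{-1/3}$. The harder part of the paper shows that nothing worse happens elsewhere. Flat boundary points play a similar role in lattice point counting; see Colin de Verdière [3].

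The upper bound is proved for general lattices restricted to the cube, as in Frolov's rule [4], and it remains open for lattices containing $\mathbb Z^d$. We do not determine the exact rate for $d\le9$, or for nets and Halton points. In the lower bounds, the worst decision may depend on the quadrature. All results are asymptotic with $d$ fixed, so they do not conflict with the experiments in [14].

Section 2 defines the errors and the quadratures. Sections 3 and 4 prove the two bounds for lattices, and Section 5 treats digital nets and Halton points. Section 6 applies the results to three models.

## 2 Measuring the discretization error

We write $e(t)=e^{2\pi it}$, $t_+=\max\{t,0\}$ and $\hat F(k)=\int F(u)e(-k\cdot u)\,du$. The Euclidean norm is $|\cdot|$. The positive constants $c$ and $C$ may change from line to line. They may depend on $d$, on $P$ and on other fixed parameters, but not on $\nu$ or on the quadrature. We fix a smooth even function $\zeta$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$ and is nonincreasing on $\mathbb R_+$.

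### 2.1 Piecewise linear integrands

**Definition 1** *Let $\mathcal F_J$ be the set of functions $\xi\mapsto\max_{i\le J}(x_i\cdot\xi-t_i)$ with $|x_i|\le1$ and $t_i\in\mathbb R$. Put*

$$\Delta_J(P^\nu)=\sup_{f\in\mathcal F_J}|E^{P^\nu}f-E^Pf|,$$

$$\Delta(P^\nu)=\sup_{|x|\le1,\ t\in\mathbb R}\big|E^{P^\nu}(x\cdot\xi-t)_+-E^P(x\cdot\xi-t)_+\big|.$$

The second quantity is the uniform error of a single objective, the expected shortfall with decision $(x,t)$. Clearly $\Delta\le\Delta_J$ for $J\ge2$. We prove lower bounds for $\Delta$ and upper bounds for $\Delta_J$.

The functions $f-f(0)$, $f\in\mathcal F_J$, form a VC-subgraph class with envelope $|\xi|$. If $P$ has finite second moments, the expected value of $\Delta_J$ under MC is therefore $O(\nu^{-1/2})$ [22, Theorems 2.6.7 and 2.14.1].

### 2.2 Inversion and lattice quadratures

Let the components of $\xi$ be independent with distribution function $H$ and quantile function $g$, and put $G(u)=(g(u_1),\dots,g(u_d))$. Inversion turns a quadrature $Q^\nu$ on the unit cube into $P^\nu=Q^\nu G^{-1}$. Our lower bounds use the following assumption.

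**(H)** *The distribution $H$ has finite moments of all orders. It is smooth near a point $t_0$ at which $H'(t_0)>0$ and $H''(t_0)=0$.*

The normal and lognormal distributions satisfy (H). To allow nodes on the boundary of the cube, we give $g(0)$ and $g(1)$ any fixed real values other than $t_0$. There is then an open interval $U\ni t_0$ on which $H'\ge c$, and such that $g(u)\in U$ if and only if $u\in H(U)$. In that case $u=H(g(u))$.

An invertible affine change of $\xi$ alters $\Delta$ and $\Delta_J$ by bounded factors. Results for the standard normal distribution thus extend to every nondegenerate normal distribution, with any square factorization of the covariance matrix.

**Definition 2** *Let $\Gamma=\Lambda+s$ be a translate of a full-rank lattice $\Lambda\subset\mathbb R^d$. A* lattice quadrature *based on $\Gamma$ is a probability measure carried by $G(\Gamma\cap[0,1]^d)$. Its* size *is the number of points of $\Gamma$ in $(0,1)^d$.*

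This includes all shifted lattice rules, with arbitrary probability weights. The dual lattice is denoted by $\Lambda^*$.

## 3 A lower bound for all lattices

As in [15], we start from a short dual vector.

**Lemma 3** *Assume (H), let $\nu$ be large and put $N=\nu^{1/d}$. Every lattice quadrature of size at most $\nu$ gives measure zero to some ellipsoid in $U^d$ that has one semi-axis of length $c/N$ and $d-1$ semi-axes of length $cN^{-1/3}$.*

*Proof.* Let $n=\lfloor N\rfloor+1$. One of the $n^d$ open subcubes of side $1/n$ misses $\Gamma$, so the covering radius of $\Lambda$ is at least $1/(2n)$. The covering radius times the length of a shortest nonzero dual vector is at most $d/2$ [1]. Passing to a multiple if necessary, we find $k\in\Lambda^*$ with $dn/2\le|k|\le dn$.

Let $\bar\xi=(t_0,\dots,t_0)$. If $\xi=G(u)\in U^d$ with $u\in\Gamma$, then $k\cdot(u-s)$ is an integer. Since $H''(t_0)=0$,

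$$k\cdot(u-s)=\ell(\xi)+O(N|\xi-\bar\xi|^3),$$

where $\ell$ is affine with gradient $H'(t_0)k$. For a small constant $\delta$, the remainder has modulus at most $1/4$ in the ball $|\xi-\bar\xi|\le\delta N^{-1/3}$. Within this ball there are thus no nodes in the slabs $\{|\ell-i-\frac12|<\frac14\}$, $i\in\mathbb Z$. These slabs have width of order $1/N$, and one of them passes within $O(1/N)$ of $\bar\xi$. Its intersection with the ball contains the required ellipsoid. □

**Theorem 4** *Assume (H). For all large $\nu$, every lattice quadrature $P^\nu$ of size at most $\nu$ satisfies*

$$\Delta(P^\nu)\ge c\,\nu^{-(d+5)/(3d)}.$$

*Proof.* Let $\phi_0(y)=\zeta(2|y|)$. Fourier inversion in polar coordinates gives the classical plane wave decomposition

$$\phi_0(y)=\int_{|x|=1}w(x\cdot y)\,dx,\qquad w(r)=\frac12\int_{\mathbb R}|\lambda|^{d-1}\hat\phi_0(\lambda,0,\dots,0)\,e(\lambda r)\,d\lambda.$$

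Both $w$ and $w'$ vanish at infinity. The function $|\lambda|^{d+1}\hat\phi_0(\lambda,0,\dots,0)$ has three integrable derivatives, so $|w''(t)|\le C(1+|t|)^{-3}$. Hence $w(r)=\int(r-t)_+w''(t)\,dt$.

Write the ellipsoid of Lemma 3 as $\{|A(\xi-\xi^0)|\le1\}$, where $\|A\|\le CN$, and let

$$\phi(\xi)=\phi_0(A(\xi-\xi^0))=\int_{|x|=1}\int_{\mathbb R}\big(A^{\mathsf T}x\cdot(\xi-\xi^0)-t\big)_+\,w''(t)\,dt\,dx.$$

By Fubini's theorem, $|E^{P^\nu}\phi-E^P\phi|\le CN\Delta(P^\nu)$. On the other hand, $E^{P^\nu}\phi=0$ and $E^P\phi\ge cN^{-1-(d-1)/3}$. Therefore $\Delta(P^\nu)\ge cN^{-(d+5)/3}$. □

## 4 A matching upper bound

In this section $P$ is standard normal. We write $\Phi$ and $\varphi$ for the univariate distribution function and density, so that $g=\Phi^{-1}$.

Draw $\Lambda$ from the Haar probability measure on lattices of covolume $1/\nu$, and draw $s$ uniformly from $\mathbb R^d/\Lambda$. Put $\Gamma=\Lambda+s$, and let $\mathbb E$ denote expectation over $\Gamma$. Define

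$$\alpha_d=\min\Big\{\frac12,\ \frac{d+5}{3d}\Big\}.$$

**Theorem 5** *With probability $1-O(1/\log\nu)$, the set $\Gamma\cap(0,1)^d$ has $(1+o(1))\nu$ points, and the uniform distribution $P^\nu$ on its image under $G$ satisfies*

$$\Delta_J(P^\nu)\le C_{d,J}\,(\log\nu)^{C_d}\,\nu^{-\alpha_d}\qquad\text{for every }J.$$

We first estimate the error of the characteristic function, averaged along rays. For this we split the exponentials $e(\omega\cdot G(u))$ into localized terms. A term with a narrow spectrum meets few dual vectors and is estimated by Poisson summation. A term with a wide spectrum has the same square-root cancellation as under MC.

Below, $\nu$ is large, $T=2\sqrt{\log\nu}$, and $A\lessapprox B$ means $A\le C(\log\nu)^{C_d}B$.

### 4.1 Localization

Choose a smooth $\beta\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. For each *level* $\Omega\in\{1,8,8^2,\dots\}$ we define a family of *pieces*, each with a scale $h$.

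- The central piece is $\zeta(t/h)$, with $h=\Omega^{-1/3}$.
- The inner pieces are the restrictions of $\zeta(t/2h)-\zeta(t/h)$ to the two half-lines, for dyadic $h$ with $\Omega^{-1/3}\le h\le1/2$.
- The outer pieces are the nonzero functions among $(1-\zeta(t))\beta(Tt-i)$, for integers $|i|\le T^2+1$. For these, $h=1$.

The pieces sum to a function $\chi$ that does not depend on $\Omega$. It takes values in $[0,1]$, equals $1$ on $[-T,T]$ and vanishes outside $[-T-1,T+1]$.

For a piece $\eta$, choose a point $t_\eta$ in its support and put

$$\varphi_\eta=\varphi(t_\eta),\qquad p=h\varphi_\eta,\qquad a=\Omega h^3,\qquad D=a/p,\qquad B=\Omega/\varphi_\eta.$$

Then $p\le1\le a$ and $1\le D\le B$. Define $F_\omega(u)=\eta(g(u))\,e(\omega g(u))$, extended by zero outside $(0,1)$. Finally, let $R_1=[-1,1]$, and let $R_\Omega=\{\Omega/16\le|\omega|\le\Omega\}$ for $\Omega>1$.

**Lemma 6** *Let $\omega\in R_\Omega$, and let $F$ be $F_\omega$ or $\partial_\omega F_\omega$. Then $\|F\|_\infty\lessapprox1$, $\|F\|_1\lessapprox p$, and*

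$$|\hat F(k)|\lessapprox pa^{-1/2}\Big(1+\frac{|k-\omega/\varphi_\eta|}{D}\Big)^{-2d-1}.\tag{1}$$

*In particular, $\|\hat F\|_\infty\lessapprox pa^{-1/2}$ and $\|\hat F\|_1\lessapprox a^{1/2}$.*

*Proof.* On the smallest interval containing the support of $\eta$, the ratio $\varphi/\varphi_\eta$ is bounded above and below. This gives the first two bounds.

Substitute $u=\Phi(t_\eta)+py$ and write $t(y)=g(u)$. Then

$$|\hat F(k)|=p\,\Big|\int w(y)\,e(a\vartheta(y)-zy)\,dy\Big|,$$

where

$$z=p(k-\omega/\varphi_\eta),\qquad \vartheta(y)=\frac\omega a\big(t(y)-t_\eta-hy\big).$$

The amplitude $w$ is $\eta(t(y))$ or $2\pi i\,t(y)\eta(t(y))$. It is supported in an interval of bounded length containing $0$, and $\vartheta(0)=\vartheta'(0)=0$.

We have $g^{(n)}(\Phi(t))=q_n(t)/\varphi(t)^n$ for polynomials $q_n$, with $q_2(t)=t$. Thus $|t^{(n)}(y)|\lessapprox h^n$ for each fixed $n\ge1$, and

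$$|\vartheta''(y)|\asymp\frac{|\omega|}{\Omega}\,\frac{|t(y)|}{h}.$$

Also $|\eta^{(n)}|\lessapprox h^{-n}$ and $|t(y)|\le CTh$. It follows that every derivative of $w$ or $\vartheta$ of fixed order is $\lessapprox1$, and that $|\vartheta'|\le CT$.

If $a>1$, then $\Omega>1$ and the piece is not central, so $|\vartheta''|\ge c$. Van der Corput's second derivative estimate [21, Chapter VIII] shows that the integral is $\lessapprox a^{-1/2}$. For $a=1$ this bound is trivial. This proves (1) when $|z|\le CTa$. When $|z|>CTa$ with $C$ large, the derivative of the phase has modulus at least $|z|/2$. Repeated integration by parts then bounds the integral by $\lessapprox|z|^{-2d-1}$, which again gives (1). □

A *block* consists of levels $\Omega_1,\dots,\Omega_d\le16\nu$ and one piece of each level. The number of blocks is $\lessapprox1$. We index the parameters of the $j$th piece by $j$ and use boldface for products, as in $\mathbf p=\prod_jp_j$. For a block, put $R=\prod_jR_{\Omega_j}$ and $F_\omega(u)=\prod_jF_{\omega_j}(u_j)$, where the $j$th factor uses the $j$th piece. Let

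$$Z(\omega)=\frac1\nu\sum_{u\in\Gamma}F_\omega(u)-\int F_\omega.$$

Let $\nu_0=\nu/(\log\nu)^d$. The block is *wide* if $\mathbf D\ge\nu_0$, and *narrow* otherwise.

### 4.2 Moments of wide blocks

The height $\operatorname{ht}(V)$ of a rational subspace $V\subset\mathbb R^n$ is the covolume of $V\cap\mathbb Z^n$ in $V$. We use two classical results.

**Theorem 7 (Siegel [18], Rogers [16]; Schmidt [17])**

1. *Let $1\le r\le d-1$ and let $\Psi\ge0$ be measurable on $(\mathbb R^d)^r$. The expected sum of $\Psi$ over the linearly independent $r$-tuples in $\Lambda$ is $\nu^r\int\Psi$.*
2. *The number of rational subspaces of $\mathbb R^n$ of height at most $Y$ is $O(Y^n)$.*

Let $q$ be the even number in $\{d-1,d\}$.

**Lemma 8** *For every wide block, every $\omega\in R$ and every $\iota\in\{0,1\}^d$,*

$$\mathbb E|\partial^\iota Z(\omega)|^q\lessapprox\nu^{-q/2}.$$

*Proof.* Regard a tuple $v\in\Lambda^{q-1}$ as a $(q-1)\times d$ matrix. Its columns span a rational subspace $V\subset\mathbb R^{q-1}$. Fix a matrix $B_V$ whose columns are a basis of $V\cap\mathbb Z^{q-1}$. The tuples with column space $V$ are exactly the matrices $B_Vw$, where the rows of $w$ are linearly independent vectors of $\Lambda$. Theorem 7 therefore gives Rogers' formula

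$$\mathbb E\sum_{v\in\Lambda^{q-1}}\Psi(v)=\sum_V\nu^{\dim V}\operatorname{ht}(V)^{-d}\int_{V^d}\Psi.$$

Here $V^d$ is the space of matrices with columns in $V$, and the term $V=\{0\}$ is $\Psi(0)$. Since $q-1<d$, the second part of Theorem 7 shows that $\sum_V\operatorname{ht}(V)^{-d}<\infty$.

Write a tuple in $\Gamma^q$ as $(u,u+v_1,\dots,u+v_{q-1})$. Averaging over $s$ replaces the sum over $u$ by $\nu\int du$. Hence

$$\mathbb E\sum_{\Gamma^q}\Psi=\sum_Wc_W\,\nu^{\dim W}\int_{W^d}\Psi.\tag{2}$$

The sum runs over countably many nonzero subspaces $W\subset\mathbb R^q$, and the constants $c_W\ge0$ are summable and independent of $\nu$. By linearity, (2) holds for bounded, compactly supported complex $\Psi$.

Write $\partial_\omega^\iota F_\omega(u)=\prod_jF_j(u_j)$, and apply (2) to the expansion of $|\sum_{u\in\Gamma}\prod_jF_j(u_j)|^q$. The integral over $W^d$ factors into the integrals

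$$I_j=\int_W\prod_{i=1}^qF_j^{\pm}(y_i)\,dy,$$

where half of the factors are $F_j$ and half are its conjugate.

Let $r=\dim W$. By the Cauchy–Binet formula, some $r$ coordinates parametrize $W$ with Jacobian at most $\binom qr^{1/2}$. Thus

$$|I_j|\le C\|F_j\|_1^r\|F_j\|_\infty^{q-r}\lessapprox p_j^r.$$

The integral of a Schwartz function over $W$ equals the integral of its Fourier transform over $W^\perp$. The same argument applied to $W^\perp$ gives

$$|I_j|\le C\|\hat F_j\|_1^{q-r}\|\hat F_j\|_\infty^r\lessapprox p_j^ra_j^{q/2-r}.$$

Consequently,

$$\mathbb E\Big|\frac1\nu\sum_{u\in\Gamma}\partial_\omega^\iota F_\omega(u)\Big|^q\lessapprox\nu^{-q}\max_{1\le r\le q}\,(\nu\mathbf p)^r\min\{1,\mathbf a^{q/2-r}\}.$$

For $r\le q/2$, the expression being maximized is at most $\nu^{q/2}$. For $r>q/2$, wideness gives $\mathbf a\ge\nu_0\mathbf p$, so the expression is $\lessapprox(\nu\mathbf p)^{q/2}\le\nu^{q/2}$. Finally, $\partial^\iota Z$ is the normalized sum minus its mean, and subtracting the mean costs at most a factor $2^q$. □

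### 4.3 Averages along rays

Define a signed measure $\mu$ and its characteristic function $S$ by

$$\mu=\prod_{j=1}^d\chi(\xi_j)\cdot\Big(\frac1\nu\sum_{u\in\Gamma\cap(0,1)^d}\delta_{G(u)}-P\Big),\qquad S(\omega)=\int e(\omega\cdot\xi)\,\mu(d\xi).$$

For any choice of levels, $S$ is the sum of $Z$ over the blocks with those levels.

**Proposition 9** *With probability $1-O(1/\log\nu)$, the following holds for all unit vectors $x$ and all $0<K\le\nu$:*

$$\frac1K\int_K^{2K}|S(\lambda x)|\,d\lambda\lessapprox(1+K)\,\nu^{-\alpha_d}.\tag{3}$$

*Proof.* We first specify the event. For a wide block let

$$Y=\sum_{\iota\in\{0,1\}^d}\int_R|\partial^\iota Z(\omega)|^q\,d\omega.$$

By Lemma 8, Markov's inequality and a union bound, with probability $1-O(1/\log\nu)$ all wide blocks satisfy

$$Y\lessapprox\boldsymbol\Omega\,\nu^{-q/2}.\tag{4}$$

We also require an admissibility condition of the kind used by Skriganov [20]:

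$$\prod_j(1+|k_j|)>2^d\nu_0\qquad\text{for all }k\in\Lambda^*\setminus\{0\}.\tag{5}$$

The excluded region has volume $O(\nu_0\log^{d-1}\nu)$, and $\Lambda^*$ is Haar distributed with covolume $\nu$. By Theorem 7 with $r=1$, condition (5) fails with probability $O(1/\log\nu)$.

Assume (4) and (5), and fix $x$ and $K$. Let $\Omega_j$ be the least level with $\Omega_j\ge2K|x_j|$. Then $\lambda x\in R$ for $K\le\lambda\le2K$, and

$$\boldsymbol\Omega\le C(1+K)^d.\tag{6}$$

It suffices to prove (3), with $Z$ in place of $S$, for each block with these levels.

*Wide blocks.* Tile $R$ by boxes with side lengths in $[1,2]$. On each box, the fundamental theorem of calculus and Hölder's inequality give $\sup|Z|^q\le C\sum_\iota\int|\partial^\iota Z|^q$. The segment $\{\lambda x:K\le\lambda\le2K\}$ meets each box in length at most $\min\{K,2\sqrt d\}$. Thus, by (4) and (6),

$$\frac1K\int_K^{2K}|Z(\lambda x)|^q\,d\lambda\le\frac{CY}{1+K}\lessapprox(1+K)^{d-1}\nu^{-q/2}.$$

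Since $q\ge d-1$, Hölder's inequality gives the required bound.

*Narrow blocks.* Put

$$\Lambda'=\{(k_j/D_j)_j:k\in\Lambda^*\},\qquad v_j=\frac{x_j}{\varphi_jD_j},\qquad \varrho=(\nu_0/\mathbf D)^{1/d}>1.$$

Poisson summation and (1) yield

$$|Z(\lambda x)|\lessapprox\mathbf p\,\mathbf a^{-1/2}\sum_{k'\in\Lambda'\setminus\{0\}}(1+|k'-\lambda v|_\infty)^{-2d-1}.\tag{7}$$

By (5), distinct points of $\Lambda'$ are more than $\varrho$ apart in the maximum norm. We claim that

$$\frac1K\int_K^{2K}\sum_{k'\ne0}(1+|k'-\lambda v|_\infty)^{-d-1}\,d\lambda\le\frac C\varrho.\tag{8}$$

For each $\lambda$, the terms with $|k'-\lambda v|_\infty\ge\varrho/2$ sum to $O(\varrho^{-d-1})$. If $K|v|_\infty\le\varrho/4$, there are no other terms. Otherwise, only $O(K|v|_\infty/\varrho)$ points of $\Lambda'$ come within $\varrho/2$ of the segment, and each contributes $O(1/(K|v|_\infty))$ to the average. This proves (8).

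We also have, for every nonzero $k'$ and every $\lambda\in[K,2K]$,

$$(1+|k'-\lambda v|_\infty)^{-d}\le C\min\{1,\mathbf B/\nu_0\}.\tag{9}$$

This needs proof only when $\varrho_1=(\nu_0/\mathbf B)^{1/d}\ge2$. In that case (5) gives an index $j$ with $|k_j|>\varrho_1B_j$. Since $|\lambda x_j|/\varphi_j\le B_j$ and $D_j\le B_j$, we get $|k'_j-\lambda v_j|\ge\varrho_1/2$, and (9) follows.

Now combine (6)–(9), using $\mathbf p\,\mathbf a^{-1/2}=\boldsymbol\varphi(\boldsymbol\Omega\mathbf h)^{-1/2}$ and $\mathbf D=\boldsymbol\Omega\mathbf h^2/\boldsymbol\varphi$. The result is

$$\frac1{1+K}\cdot\frac1K\int_K^{2K}|Z(\lambda x)|\,d\lambda\lessapprox\nu^{-1/d}\,\boldsymbol\varphi^{1-1/d}\,\boldsymbol\Omega^{-1/2}\,\mathbf h^{2/d-1/2}\min\{1,\mathbf B/\nu\}.$$

Let $\sigma=\min\{1/2,(d+2)/(3d)\}$. Since $\boldsymbol\Omega^{-1/3}\le\mathbf h\le1$, we have $\boldsymbol\Omega^{-1/2}\mathbf h^{2/d-1/2}\le\boldsymbol\Omega^{-\sigma}$. Also $\boldsymbol\varphi^{1-1/d}\le\boldsymbol\varphi^\sigma$. The right side is therefore at most

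$$\nu^{-1/d}\,\mathbf B^{-\sigma}\min\{1,\mathbf B/\nu\}\le\nu^{-1/d-\sigma}\le\nu^{-\alpha_d}.\qquad□$$

### 4.4 From exponentials to piecewise linear functions

Logarithmic integral bounds for Fourier transforms of polyhedra are well known; see [2]. We need one with a majorant that decreases along rays.

**Lemma 10** *For every $d$-simplex $\Sigma$ there is a function $m_\Sigma\ge|\hat1_\Sigma|$ that is nonincreasing along rays from the origin and satisfies*

$$\int_{|\omega|\le\nu}m_\Sigma(\omega)\,d\omega\le C\log^d(2+\nu\operatorname{diam}\Sigma).$$

*Proof.* Let $v_0,\dots,v_d$ be the vertices. By the Hermite–Genocchi formula, $\hat1_\Sigma(\omega)$ is a constant times $\operatorname{vol}\Sigma$ times the divided difference of $y\mapsto e(-y)$ at the points $\omega\cdot v_i$.

For $y_0\le\dots\le y_n$, such a divided difference has modulus at most $C_n\prod_{i=1}^n(1+y_i-y_{i-1})^{-1}$. This is immediate if $y_n-y_0\le1$. Otherwise it follows by induction from the usual recursion, because $2(y_n-y_0)\ge1+y_i-y_{i-1}$ for every $i$. We may thus take

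$$m_\Sigma(\omega)=C\operatorname{vol}\Sigma\sum_\pi\prod_{i=1}^d\big(1+|\omega\cdot(v_{\pi(i)}-v_{\pi(i-1)})|\big)^{-1},$$

where $\pi$ runs over the orderings of the vertices. In each term the $d$ linear forms have determinant $\pm d!\operatorname{vol}\Sigma$. A change of variables gives the integral bound. □

*Proof of Theorem 5.* The expected number of nodes outside $[-T,T]^d$ is at most $2d/\nu$. We may therefore assume that there are none and that (3) holds. Letting $K\to0$ gives $|S(0)|\lessapprox\nu^{-\alpha_d}$. The number $\nu'$ of nodes thus satisfies $|\nu'/\nu-1|\lessapprox\nu^{-\alpha_d}$, and the total variation of $\mu$ is bounded.

Let $f\in\mathcal F_J$. We may assume that $f(0)=0$, so that $|f(\xi)|\le|\xi|$. The cutoff changes $E^Pf$ by $O(1/\nu)$, and $|E^Pf|\le\sqrt d$. It is therefore enough to show that $|\int f\,d\mu|\lessapprox\nu^{-\alpha_d}$.

Put $A=\sqrt d\,(T+1)$ and

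$$f_1(\xi)=\big(\min\{f(\xi)+A,\ 2A+T+1-|\xi|_\infty\}\big)_+.$$

On the support of $\mu$ we have $f_1=f+A$. By the bound on $S(0)$, we may replace $f$ by $f_1$.

The function $f_1$ is $1$-Lipschitz and is supported in a cube of side $O(T)$. This cube can be divided into at most $C_{d,J}$ simplices $\Sigma$ on which $f_1$ is affine. Let $m=\sum_\Sigma m_\Sigma$. Taking the Fourier transform of $\nabla f_1$ gives $|\hat f_1(\omega)|\le m(\omega)/|\omega|$. Also $|\hat f_1|\lessapprox1$.

Convolve $f_1$ with $\nu^d\kappa(\nu\,\cdot)$, where $\kappa$ is a Schwartz function of integral $1$ whose Fourier transform is supported in the unit ball. This changes $f_1$ uniformly by $O(1/\nu)$. Hence

$$\Big|\int f_1\,d\mu\Big|\le\frac C\nu+C\int_{|\omega|\le\nu}|\hat f_1(\omega)|\,|S(\omega)|\,d\omega.$$

We apply (3) on dyadic shells. The region $|\omega|\le1$ contributes $\lessapprox\nu^{-\alpha_d}$. Since $m$ is nonincreasing along rays, the rest contributes

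$$\lessapprox\nu^{-\alpha_d}\sum_{\substack{1\le K\le\nu\\K\text{ dyadic}}}K^d\int_{|x|=1}m(Kx)\,dx\le C\nu^{-\alpha_d}\int_{|\omega|\le\nu}m(\omega)\,d\omega.$$

Lemma 10 completes the proof. □

Combining Theorem 4 with Theorem 5, applied with $\nu/2$ in place of $\nu$, gives the main result.

**Corollary 11** *Let $P$ be standard normal, $d\ge10$ and $J\ge2$. For all large $\nu$,*

$$c\,\nu^{-(d+5)/(3d)}\le\inf\Delta(P^\nu)\le\inf\Delta_J(P^\nu)\le C(\log\nu)^C\,\nu^{-(d+5)/(3d)},$$

*where the infima are over lattice quadratures of size at most $\nu$.*

## 5 Digital nets and Halton points

A *digital net* in a prime base $b$ has $\nu=b^m$ nodes, indexed by $n\in\mathbb F_b^m$, and each base-$b$ digit of each coordinate is an affine function of $n$. This includes the first $b^m$ points of the Sobol', Faure and prime-base Niederreiter sequences [13]. It also includes all their digital shifts and linear scramblings, but not general nested scramblings. Put $L(b)=3+\log b$.

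**Theorem 12** *Assume (H). Let $Q^\nu$ be equal-weight quadratures that converge weakly to the uniform distribution. Suppose that they are digital nets in a fixed prime base $b$, or that each consists of $\nu$ consecutive Halton points in fixed pairwise coprime bases $b_1,\dots,b_d$. Then*

$$\Delta(Q^\nu G^{-1})\ge\nu^{-\frac13-\frac{2\gamma}3-\frac2d-o(1)},$$

*where*

$$\gamma=\begin{cases}\log_2(2/\sqrt3)&\text{for nets in base }2,\\ \log_b(\pi/2)&\text{for nets in an odd base }b,\\ \frac1d\sum_j\log_{b_j}L(b_j)&\text{for Halton points.}\end{cases}$$

For binary nets, the exponent is $0.47167\ldots+2/d$, which is below $1/2$ when $d\ge71$. For Faure nets, whose base is a prime $b\ge d$, it is below $1/2$ when $d\ge26$. For Halton points in the first $d$ prime bases, it tends to $1/3$ as $d\to\infty$. Hammersley points inherit the Halton bound in dimension $d-1$ by projection.

Instead of an empty ellipsoid, we look for an oscillation in the density of nodes near the mode.

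### 5.1 Counting nodes near the mode

For nets, put $b_j=b$. Let $N\to\infty$ with $N^d=O(\nu)$, and choose $N_j=b_j^{\ell_j}\in[N,b_jN)$. Let $I_j$ be the $b_j$-adic interval of length $b_j^{-\lfloor\ell_j/3\rfloor}$ that contains $H(t_0)$, and let $c_j$ be its left endpoint. Put $I=\prod_jI_j$ and $M_j=N_j|I_j|$. Then $|I|\asymp N^{-d/3}$ and $M_j\asymp N^{2/3}$.

Divide $I$ into cells with sides $1/N_j$. We index them by the group $\mathcal Z=\prod_j\mathbb Z/M_j\mathbb Z$, with representatives $0\le z_j<M_j$. For a function $F$ on $\mathcal Z$, write $\operatorname{av}F$ for its average and put

$$\hat F(k)=\operatorname{av}_zF(z)\,e\Big(-\sum_jk_jz_j/M_j\Big),\qquad\|F\|_A=\sum_k|\hat F(k)|,\qquad\|F\|_*=\max_k|\hat F(k)|.$$

Then $|\operatorname{av}F_1F_2|\le\|F_1F_2\|_*\le\|F_1\|_A\|F_2\|_*$.

Let $\psi$ be the probability density proportional to $(v(1-v))^7$ on $[0,1]$, extended by zero. The smoothed cell counts are

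$$\rho(z)=\frac{N_1\cdots N_d}\nu\sum_{\text{nodes }u}\ \prod_j\psi\big(N_j(u_j-c_j)-z_j\big).$$

**Lemma 13** *With $P^\nu=Q^\nu G^{-1}$,*

$$|I|\,\|\rho-1\|_*\le\nu^{o(1)}\big(N^2\Delta(P^\nu)+\nu^{-3}\big).$$

*Proof.* By the moment assumption, there is $T\ge1$ with $T=\nu^{o(1)}$ and $P(|\xi|>T)\le\nu^{-3}$. For compactly supported smooth $w$ and a unit vector $x$, the identity $w(r)=\int(r-t)_+w''(t)\,dt$ bounds the quadrature error of $w(x\cdot\xi)$ by $\|w''\|_1\Delta(P^\nu)$. Applying this to $\zeta(r/T)e(\lambda r)$ and to $\zeta(r/T)$ gives

$$|E^{P^\nu}e(\omega\cdot\xi)-E^Pe(\omega\cdot\xi)|\le CT(1+|\omega|)^2\Delta(P^\nu)+2\nu^{-3}.\tag{10}$$

Fix $k\in\mathcal Z$. The number $|I|\,\widehat{(\rho-1)}(k)$ is the error of $Q^\nu$ for the integrand $\prod_j\phi_j(u_j)$, where

$$\phi_j(u)=\sum_{z=0}^{M_j-1}e(-k_jz/M_j)\,\psi\big(N_j(u-c_j)-z\big).$$

The modulus of $\hat\phi_j(N_jy)$ is $N_j^{-1}|\hat\psi(y)|$ times the modulus of a shifted Dirichlet kernel of length $M_j$. That kernel has $L^1$ norm $O(\log N)$ over a period, and $\hat\psi(y)=O(|y|^{-8})$. Thus

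$$\int|\hat\phi_j(\lambda)|\,(1+|\lambda|/N)^6\,d\lambda\le C\log N.\tag{11}$$

For a small constant $\delta$ and large $N$, we have $\phi_j=\tilde\phi_j\circ g$ on $[0,1]$, where

$$\tilde\phi_j(t)=\int\hat\phi_j(\lambda)\,Y_\lambda(t)\,d\lambda,\qquad Y_\lambda(t)=e(\lambda H(t))\,\zeta\big(\delta N^{1/3}(t-t_0)\big).$$

Since $H''(t_0)=0$, the functions

$$y\mapsto N\big[H(t_0+N^{-1/3}y)-H(t_0)-H'(t_0)N^{-1/3}y\big]$$

are bounded in $C^4$ on bounded intervals, uniformly in $N$. So $Y_\lambda$ is $e(\lambda H'(t_0)t)$ times a function of $N^{1/3}(t-t_0)$ that has fixed compact support and $C^4$ norm at most $C(1+|\lambda|/N)^4$. It follows that

$$\int|\hat Y_\lambda(\omega)|\,(1+|\omega|/N)^2\,d\omega\le C(1+|\lambda|/N)^6.$$

By (11), the Fourier transform of $\prod_j\tilde\phi_j(\xi_j)$ has $L^1$ norm $O(\log^dN)$ with respect to the weight $(1+|\omega|/N)^2$. Integrating (10) against it proves the lemma. □

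### 5.2 Functions of digits

The constant $\sqrt3/2$ below is familiar from Gelfond's estimate for the Thue–Morse sequence [5]. Here we need a lower bound for all Walsh functions.

**Lemma 14** *Let $z=\sum_{i<n}z_ib^i$ be the digit expansion of $z\in\mathbb Z/b^n\mathbb Z$, and let $F(z)=e(\sum_i\tau_iz_i)$ with real $\tau_i$.*

1. *We have $\|F\|_A\le L(b)^n$ and $\|F\|_*\ge(2/\pi)^n$.*
2. *If $b=2$ and all $\tau_i\in\{0,\frac12\}$, then $\|F\|_*\ge c\,(\sqrt3/2)^n$.*
3. *The indicator of any set $\{z_i=y\}$ has $\|\cdot\|_A$ norm at most $L(b^n)$.*

*Proof.* Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. For every integer $M\ge2$ and every real $\theta$,

$$\sum_{k=0}^{M-1}\min\Big\{1,\frac1{2M\|\theta+k/M\|}\Big\}\le L(M).\tag{12}$$

This proves part 3, because $\{z_i=y\}$ is an interval modulo $b^{i+1}$.

Put $K_b(\theta)=b^{-1}\sum_{y=0}^{b-1}e(y\theta)$. Then

$$\hat F(k)=\prod_{i<n}K_b(\tau_i-y_i),\qquad y_i=kb^{i-n}\bmod1.$$

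The frequencies $k$ correspond bijectively to the chains with $y_n=0$ and $by_i=y_{i+1}$ modulo $1$. Summing over $y_0,y_1,\dots$ in turn and using (12) gives the first bound in part 1.

For the lower bounds, choose $y_{n-1},\dots,y_0$ in turn so that $\theta_i:=\|\tau_i-y_i\|\le1/(2b)$. Every factor then has modulus at least $2/\pi$. This completes part 1.

In part 2, the factors have modulus $\cos\pi\theta_i$. Put $\theta_n=0$. Then $2\theta_i=\|y_{i+1}\|$ equals $\theta_{i+1}$ or $\frac12-\theta_{i+1}$. The function $w(\theta)=\theta(1-2\theta)$ takes the same value at these two points, so

$$\sum_{i<n}(6\theta_i^2-\theta_i)=\sum_{i<n}\big(w(\theta_i)-w(\theta_{i+1})\big)\le\frac18.$$

On $[0,\frac14]$, the second derivative of $-\log\cos\pi\theta$ is at most $2\pi^2$. Taylor's formula at $\frac16$ and the inequality $\pi^2\le6\pi/\sqrt3$ give

$$-\log\cos\pi\theta\le\log\frac2{\sqrt3}+\frac\pi{\sqrt3}(6\theta^2-\theta).$$

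Summing over $i$ proves part 2. □

Suppose now that all $M_j$ equal $M=b^n$, with $b$ prime. For $a\in\mathbb F_b^{dn}$, the Walsh function $\chi_a$ on $\mathcal Z$ is $\chi_a(z)=e(\sum_{j,i}a_{j,i}z_{j,i}/b)$, where $z_{j,i}$ are the digits of $z_j$. The next lemma limits cancellation among a few Walsh functions. Its halving argument is modeled on the partial identification technique of Wigderson and Yehudayoff [23].

**Lemma 15** *If $F=\sum_a\beta_a\chi_a$ has at most $s$ nonzero terms, then*

$$\|F\|_*\ge\tfrac12\big(2sbL(M)\big)^{-\log_2s}\max_a|\beta_a|\,\|\chi_a\|_*.$$

*Proof.* Consider the map that adds a constant modulo $b$ to one digit of $z$. On each of the $b$ level sets of that digit, it is a translation of $\mathcal Z$. Translations preserve $\|\cdot\|_*$. By Lemma 14(3), composition with the map therefore increases $\|\cdot\|_*$ by a factor of at most $bL(M)$. The projection that retains the terms with a prescribed entry of $a$ is an average of such compositions with unimodular coefficients. It obeys the same bound.

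Call $|\beta_a|\,\|\chi_a\|_*$ the size of a term. If the largest size is at least $2s$ times every other, then $\|F\|_*$ is at least half of it. Otherwise, choose a position at which the indices of the two largest terms differ. One of the two corresponding projections keeps at most half of the terms, and it reduces the largest size by a factor of at most $2s$. Apply that projection and repeat. The process stops after at most $\log_2s$ steps. □

### 5.3 Proof of Theorem 12

In all cases $\gamma<2$. By Lemma 13, it suffices to choose $N\to\infty$, with $N^d=O(\nu)$, so that

$$\|\rho-1\|_*\ge\nu^{-2\gamma/3-o(1)}.\tag{13}$$

*Halton points.* Take $N=(4\pi\nu)^{1/d}$ and put $\mathbf N=\prod_jN_j$. By digit reversal and the Chinese remainder theorem, the cells of the full grid correspond bijectively to the residues modulo $\mathbf N$ of the Halton index. Let $n(z)$ be the residue belonging to the cell $z$, and put $F(z)=e(n(z)/\mathbf N)$.

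The cells in $I$ correspond to a coset of a nontrivial subgroup, so $\operatorname{av}F=0$. Partial fractions for $1/\mathbf N$ show that $F$ is a unimodular constant times a product of functions of the form in Lemma 14. Hence $\|F\|_A\le CN^{2d\gamma/3}$.

The indices are consecutive and $2\pi\nu/\mathbf N\le1/2$. On all cells that contain nodes, $F$ is therefore within $1/2$ of one fixed unimodular number. With $\delta=\|\rho-1\|_*$, we obtain

$$\tfrac12(1-\delta)\le\tfrac12\operatorname{av}\rho\le|\operatorname{av}F\rho|=|\operatorname{av}F(\rho-1)|\le\|F\|_A\,\delta.$$

This proves (13).

*Digital nets.* Let $\ell$ be the least integer for which the linear parts of the first $\ell$ digits of the $d$ coordinates are linearly dependent. Then $d(\ell-1)\le m$, and the space of relations has dimension between $1$ and $d$. Some open cell of side $b^{-\ell}$ contains no node, so weak convergence forces $\ell\to\infty$. Take $N=N_j=b^\ell$.

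Let $V$ be the set of indices $n$ whose first $\lfloor\ell/3\rfloor$ digits in each coordinate are those of $I$. By minimality of $\ell$, it is an affine subspace with $\nu|I|$ elements. For $n\in V$, let $z(n)$ be the cell specified by the first $\ell$ digits. Let $u_{j,i}(n)$ denote the digits of the node, and put

$$\Psi(n)=\prod_j\psi\Big(\sum_{i=1}^mu_{j,\ell+i}(n)\,b^{-i}\Big),\qquad\rho'(z)=|\mathcal Z|\operatorname{av}_{n\in V}1_{\{z(n)=z\}}\Psi(n).$$

With all trailing digits in place of the first $m$, this formula would give $\rho$. Nodes on cell boundaries cause no ambiguity, since they have weight zero. As $\psi$ is Lipschitz, $\|\rho-\rho'\|_*\le C/\nu$.

The Walsh coefficients of $\rho'$ are

$$\beta_a=\operatorname{av}_{n\in V}\Psi(n)\,\overline{\chi_a(z(n))}.$$

Let $\mathcal N$ be the space of those $a$ for which $\chi_a(z(n))$ is constant on $V$. Deleting the entries of the digits fixed on $V$ maps the space of relations bijectively onto $\mathcal N$. Hence $b\le|\mathcal N|\le b^d$. For nonzero $a\in\mathcal N$ we have $|\beta_a|=\beta_0$. Either $\beta_0\ge1/2$ or $|\beta_0-1|\ge1/2$, so $\rho'-1$ has a Walsh coefficient of modulus at least $1/2$.

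The function $\Psi$ is a polynomial of degree $14d$ in $dm$ digits. It is therefore a linear combination of at most $(bdm)^{14d}$ Walsh functions of those digits. Each of them contributes to $\beta_a$ only when $a$ lies in a single coset of $\mathcal N$. Thus $\rho'-1$ has at most

$$s=1+b^d(bdm)^{14d}=(\log\nu)^{O(1)}$$

nonzero Walsh coefficients. By Lemma 14, every Walsh function satisfies $\|\chi_a\|_*\ge c|\mathcal Z|^{-\gamma}\ge c\,\nu^{-2\gamma/3}$. Lemma 15 now gives (13) for $\rho'$. Since $\gamma<1$ for nets, the truncation error $C/\nu$ is negligible, and (13) holds for $\rho$. □

## 6 Applications

### 6.1 Two-stage linear programs

Consider $(SP)$ with a nonempty bounded set $X\subset\mathbb R^n$ and

$$f(x,\xi)=c\cdot x+\min\{q\cdot y:\ Wy=h(\xi)-T(\xi)x,\ y\ge0\}.$$

Assume that $h$ and $T$ are affine in a standard normal vector $\xi\in\mathbb R^d$. Assume also that the dual feasible set $\{\pi:W^{\mathsf T}\pi\le q\}$ is nonempty and bounded.

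**Proposition 16** *For each $d\ge2$ there is one sequence of equal-weight lattice quadratures $P^\nu$, of size at most $\nu$, such that every program of this form satisfies, for large $\nu$,*

$$\sup_{x\in X}|E^{P^\nu}f(x)-E^Pf(x)|\le C(\log\nu)^{C_d}\,\nu^{-\alpha_d}.$$

*Here $C$ depends on the program. The same bound holds for the error of the optimal value, and twice the bound holds for the suboptimality of any solution of $(SP^\nu)$.*

*Proof.* By duality, $f(x,\cdot)$ is a maximum of affine functions indexed by the dual vertices. Their gradients are bounded uniformly over $X$. Theorem 5 gives the uniform bound, and the other assertions follow from it. □

### 6.2 Conditional value-at-risk and the newsvendor problem

For $|x|\le1$ and $0<\alpha<1$, let

$$v_P(x,\alpha)=\min_{t\in\mathbb R}\{\alpha t+E^P(x\cdot\xi-t)_+\}.$$

This is the optimal cost of a newsvendor with demand $x\cdot\xi$. It is also $\alpha$ times the conditional value-at-risk of the loss $x\cdot\xi$ at tail probability $\alpha$.

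**Proposition 17** *If $P$ has finite first moments, then*

$$\sup_{x,\alpha}|v_{P^\nu}(x,\alpha)-v_P(x,\alpha)|=\Delta(P^\nu).$$

*Proof.* The left side is at most $\Delta(P^\nu)$ by the definition of $v$. For the reverse inequality, convex duality gives $E^P(x\cdot\xi-t)_+=\sup_\alpha\{v_P(x,\alpha)-\alpha t\}$, and likewise for $P^\nu$. □

Theorems 4 and 12 and Corollary 11 are thus also statements about the worst error of optimal values over this family of one-variable convex programs.

### 6.3 Super-replication

In the super-replication model of [14], a portfolio has to dominate a claim almost surely. The discretized model requires this only at the nodes.

**Proposition 18** *Assume (H). For large $\nu$ and every lattice quadrature of size at most $\nu$, there is a claim $F(\xi)=(\min_{i\le2d}\ell_i(\xi))_+$, with affine $\ell_i$, that vanishes at all nodes and satisfies*

$$P(F>0)\ge c\,\nu^{-(d+2)/(3d)}.$$

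*Proof.* The ellipsoid of Lemma 3 contains an open box of volume at least $cN^{-(d+2)/3}$. Write this box as $\{\ell_i>0,\ i\le2d\}$. □

The zero portfolio is then feasible in the discretized problem, although it fails to cover the claim with the stated probability. For MC, with high probability, every polyhedron with at most $2d$ facets that contains no sample point has measure $O(\log\nu/\nu)$ [6].
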